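# Optimal-Cost Coordinated Matching via Slightly Larger Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded coordinated matching (BCM) asks for $k$ examples that can be matched cheaply to each of $N$ simulated batches. Azimi et al. (2012) showed that BCM is NP-hard and gave a greedy algorithm with an instance-dependent approximation ratio. We prove that on pools of bounded intrinsic dimension, a vanishing fraction of extra examples removes the approximation loss altogether. For a pool of $n$ points with fixed doubling dimension $d$, and for any $N$, a deterministic polynomial-time algorithm selects at most $k+\lceil k/(\log 2n)^{1/(10d)}\rceil$ examples whose cost is *at most* that of the best batch of size $k$. Under the Exponential Time Hypothesis, this surplus is optimal up to the exponent of the logarithm, already in the plane. Without a bound on the dimension, no constant multiple of $k$ suffices unless P = NP.

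## 1. Introduction

This paper concerns the selection step of batch active learning. A learner holds a pool $\mathcal D_u$ of $n$ unlabeled examples and wants about $k$ of them labeled in parallel. Azimi et al. (2012) proposed to simulate a good sequential policy for $k$ steps, repeat the simulation to obtain sets $S_1,\dots,S_N\subseteq\mathcal D_u$, and query the $k$ examples with the least total matching cost to these sets. They named this problem *bounded coordinated matching* and showed it to be NP-hard. Using a theorem of Il'ev (2001), they obtained the ratio $(e^t-1)/t$ for a greedy algorithm, where $t$ is the steepness of the instance.

Better guarantees follow from work on related problems. The hub heuristic for multidimensional assignment (Bandelt et al., 1994), which here returns the best $S_i$, has ratio 2. Extending it greedily, as in Boutsidis et al. (2015), gives ratio $1+e^{-\delta}$ with $\lceil\delta k\rceil$ extra examples. These are the best polynomial-time bounds we know for BCM, even in the plane, and they stay near 2 when $\delta$ is small. For chromatic clustering, a close relative with unrestricted centers, Ding and Xu (2015) reach ratio $1+\varepsilon$ in time exponential in $k$. Wasserstein barycenters can be computed exactly in fixed dimension (Altschuler & Boix-Adserà, 2021), but they may put fractional weight on about $Nk$ points. Finding sparse barycenters is NP-hard in the plane (Borgwardt & Patterson, 2021).

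More is known when the matching constraints are absent. For $k$-means in fixed dimension, local search has ratio $1+\varepsilon$ with $(1+\varepsilon)k$ centers (Bandyapadhyay & Varadarajan, 2016), and even with $k$ centers (Friggstad et al., 2016; Cohen-Addad et al., 2016). With one capacity constraint per center, Cohen-Addad (2020) gave a quasi-polynomial scheme for $k$-median in doubling metrics, and Cheng et al. (2026) gave a constant ratio with $(1+\varepsilon)k$ centers in low dimension. In BCM every center has $N$ separate unit capacities. Changing one center can therefore start $N$ different chains of reassignments, each reaching far across the pool.

Our main result (Theorem 3) is that in doubling dimension $d$, a batch of at most $k+\lceil\delta k\rceil$ examples with **ratio 1** can be found in time $2^{O_d(\delta^{-10d})}$ times a fixed polynomial. The time remains polynomial when $\delta$ tends to zero as a small negative power of $\log n$. We also strengthen the NP-hardness theorem of Azimi et al. to show that both the extra examples and the dimension bound are needed (Theorems 1 and 2).

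## 2. Coordinated Matching with Extra Examples

### 2.1. Matching Objective

Write $P=\mathcal D_u$. It is a set of $n$ distinct rational points, and each *sample* $S_i\subseteq P$ has size $k$. The matching cost $d_\Sigma(x,u)=(x-u)'\Sigma^{-1}(x-u)$ is a squared Euclidean distance, which we write as $\|x-u\|^2$. A *batch* is a set $\mu\subseteq P$ with $|\mu|\ge k$. Its cost is

$$
g(\mu)=\frac1N\sum_{i=1}^N\ \min_{m:S_i\to\mu\text{ injective}}\ \sum_{x\in S_i}\|x-m(x)\|^2 .
$$

This is the objective of Azimi et al. divided by $N$. Let $\mathrm{OPT}=\min_{|\mu|=k}g(\mu)$.

We call an occurrence of a point in a sample a *request*. The symbol $\overline\sum$ denotes a sum taken over all samples and divided by $N$. Logarithms have base 2.

The pool has *doubling dimension* at most $d\ge1$ if every ball of $P$ is covered by $2^d$ balls of half the radius. In that case, for $r\le\rho$, a ball of radius $\rho$ contains at most $(4\rho/r)^d$ points that are pairwise more than $r$ apart. Subsets of $\mathbb R^D$ have doubling dimension $O(D)$. The notation $O_d(\cdot)$ hides constants that depend only on $d$.

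We use two standard facts.

**Lemma 1.** *(a) For every batch $\mu$ and every $X\subseteq P$,*

$$
g(\mu)-g(\mu\cup X)\le\sum_{u\in X}\big(g(\mu)-g(\mu\cup\{u\})\big).
$$

*(b) The sample $A$ of least cost has $g(A)\le2\,\mathrm{OPT}$.*

*Proof.* (a) Fix a sample and optimal matchings into $\mu$ and into $\mu\cup X$. For each request, draw an arc from its first match to its second. The components are directed paths and cycles. A point of $X\setminus\mu$ has no outgoing arc, so each component contains at most one such point. Switching the requests of one component gives a matching into $\mu$ plus that point. Hence the component saves no more than adding that point does, and it saves nothing if there is no such point. Sum over components and samples.

(b) Let $x_i(u)\in S_i$ be matched to the point $u$ of an optimal batch. The average over $i,j$ of $\|x_i(u)-x_j(u)\|^2$ is twice the variance of the points $x_i(u)$. This is at most twice the average of $\|x_i(u)-u\|^2$. Summing over $u$ shows that the average of $g(S_j)$ is at most $2\,\mathrm{OPT}$. $\square$

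By (a), each greedy addition shrinks a positive gap $g(\mu)-\mathrm{OPT}$ by a factor of at least $1-1/k$. With (b), this gives the ratio $1+e^{-\delta}$ quoted above.

### 2.2. Limits on the Batch Size

Too small a surplus does not help, even in low dimension. Recall that the Exponential Time Hypothesis (ETH) rules out subexponential-time algorithms for 3-SAT (Impagliazzo & Paturi, 2001).

**Theorem 1.** *There are constants $c,\varepsilon_0>0$ for which the following holds with $N=3$. Consider the task of finding a batch of cost at most $\mathrm{OPT}$ in $\mathbb R^2$, or of cost at most $(1+\varepsilon_0)\mathrm{OPT}$ in $\mathbb R^3$.*

*(a) For every fixed $\gamma>0$, both tasks are NP-hard when $k+k^{1-\gamma}$ examples are allowed.*

*(b) Under ETH, neither task has a polynomial-time algorithm when $k+k/(\log n)^c$ examples are allowed.*

In unrestricted dimension, the exponential rate of the greedy extension is the best possible.

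**Theorem 2.** *There is a constant $c$ such that, for every fixed $\beta\ge2$, it is NP-hard to find a batch of at most $\beta k$ examples with cost at most $(1+e^{-\beta}\beta^{-c})\,\mathrm{OPT}$.*

Both proofs are in the appendix.

**Summary of Approach.** We charge a price $\lambda$ per example and run a local search. We first show that when no single addition saves much, long matching edges are rare. From this we deduce that a local optimum costs at most $\mathrm{OPT}+\eta\lambda k$ for a small $\eta$. Because this error is proportional to the price, extra examples can pay it off: if we halve the price and the search then buys $2\eta k$ more examples, the cost drops to at most $\mathrm{OPT}$. If that never happens, about $\log\log N$ halvings lead to the same conclusion.

## 3. Optimization Approach

### 3.1. Priced Local Search Algorithm

Let $\kappa_1\ge1$ and $\kappa_2\ge2$ be the integer constants of Lemmas 2 and 3 below. They depend only on $d$. Given an accuracy $\theta\in(0,1/4]$ and a price $\lambda>0$, put

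$$
\eta=\kappa_2\theta,\qquad h=\theta^2\sqrt{\lambda/\theta},\qquad R=\theta^{-7}\sqrt{\lambda/\theta}.
$$

Choose a maximal set of *seeds* in $P$ that are pairwise more than $h/2$ apart, and assign every point to a nearest seed. This partitions $P$ into *cells* of diameter at most $h$. Fix an order on each cell.

Let $Q=\{0\}\cup\{\lfloor(1+\theta)^j\rfloor:j\ge0\}$. For each integer $m\ge0$, some $q\in Q$ satisfies $m\le q\le(1+\theta)m$.

**Definition 1.** *A **move** changes $\mu$ into $\mu'$ in one of two ways:*

- *It adds one point.*
- *It chooses $z\in P$, some cells whose seeds lie within distance $2R$ of $z$, and a number $q_C\in Q$ for each chosen cell $C$. It then replaces $\mu\cap C$ by the first $\min(q_C,|C|)$ points of $C$.*

*The move is **admissible** if $k\le|\mu'|\le|\mu|+\max(1,\eta k)$. It is **profitable** if $g(\mu')+\lambda|\mu'|<g(\mu)+\lambda|\mu|-\theta\lambda$.*

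Given $\delta\in(0,1]$, let $J$ be the least positive integer with $2^J\ge16\kappa_1J\log(2N)/\delta$, and set $\theta=1/\lceil3\kappa_2J/\delta\rceil$. Then $\delta/(4J)\le\eta\le\delta/(3J)$, so

$$
(2J+1)\eta\le\delta,\qquad \eta2^J\ge4\kappa_1\log(2N).\tag{1}
$$

**Algorithm 1** Priced Local Search

```
μ ← A, the sample of least cost
if g(A) = 0 then return μ
for j = 1, …, J do
    λ ← g(A) / (η k 2^j);  build the cells for λ
    s ← |μ|
    while some move is admissible and profitable do
        apply it to μ
        if |μ| ≥ s + 2ηk then return μ
    end while
end for
return μ
```

**Theorem 3.** *Let the pool have doubling dimension at most $d$, and let $\delta\in(0,1]$ be rational. Algorithm 1 returns a set $\mu\subseteq\mathcal D_u$ with*

$$
|\mu|\le k+\lceil\delta k\rceil\qquad\text{and}\qquad g(\mu)\le\mathrm{OPT}.
$$

*Its running time is $2^{O_d(\delta^{-10d})}$ times a polynomial in the input length. The degree of this polynomial is an absolute constant.*

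We prove the two guarantees in the rest of this section and bound the time in Section 4.

### 3.2. Stable Batches

Call a batch $\mu$ *$t$-stable* if $g(\mu)-g(\mu\cup\{u\})\le t$ for every $u\in P$. One would like to argue that a long edge could be shortened by adding a point near its request. This can fail, because all nearby pool points may already be in the batch. We therefore trace each edge back to a place where a point can still be added.

**Lemma 2.** *Let $\mu$ be 1-stable with $k\le|\mu|\le2k$. Fix optimal matchings, and let $\ell(x)$ be the distance from request $x$ to its match. For every $H\ge1$,*

$$
\overline\sum_{x:\ \ell(x)\ge H}\ell(x)=O_d(k/H).
$$

*Moreover, $g(\mu)\le\kappa_1k\log(2N)$ for a constant $\kappa_1=\kappa_1(d)$.*

*Proof.* For each sample, draw an arc from each request to its match, and ignore loops and isolated points. The remaining components are directed paths and cycles. On a cycle, or on a path starting in $\mu$, we could match every request to itself and lower the cost. So every component is a path whose first point $z$ lies outside $\mu$ and whose other points lie in $\mu$.

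Call such a path a *trail*. Write $u$ for its second point, $a=\|z-u\|$ for the length of its first arc, and $b$ for the total cost of its other arcs. Different trails of one sample have different points $u$.

Adding points outside $\mu$ permits three repairs of a trail.

1. If $z$ is added, match every request of the trail to itself. This saves $a^2+b$.
2. If $w$ is added, match $z$ to $w$ and the other requests to themselves. This saves $a^2+b-\|z-w\|^2$.
3. If $w$ is added and $b>0$, keep the first arc, match the request at $u$ to $w$, and match the later requests to themselves. This saves $b-\|u-w\|^2$.

Repairs of different trails of a sample are compatible when they use different added points. By Lemma 1(a), compatible repairs that use a set $W$ lower $g$ by at most $|W|$.

**First arcs.** We claim that for any choice of radii $t_u>0$, $u\in\mu$,

$$
\overline\sum_{\text{trails}:\ t_u\le a<2t_u}a^2=O_d(k).\tag{2}
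$$

Split the ball of radius $2t_u$ around each $u$ into at most $8^d$ pieces of diameter at most $t_u/2$. Process the pairs ($u$, piece) in any order. For each pair, pick a point of the piece that is outside $\mu$ and not yet picked, if there is one. The picked set $W$ has size $O_d(k)$.

By repair 1, the trails with $z\in W$ contribute at most $|W|$ to (2). For any other trail in (2), the point $z$ was available when the piece of $u$ containing it was processed. Some $w$ was therefore picked for that pair. These points $w$ are distinct within a sample, and repair 2 saves at least $3a^2/4$. Such trails thus contribute at most $4|W|/3$. This proves (2).

**Later arcs.** We next claim that

$$
\overline\sum_{\text{trails}}b=O_d(k).\tag{3}
$$

Start afresh. Let each $u\in\mu$ in turn pick a nearest point $w(u)$ that is outside $\mu$ and not yet picked, as long as one exists. Let $W$ be the new picked set, and let $\rho_u=\|u-w(u)\|>0$.

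By repair 1, the trails with $z\in W$ contribute at most $2k$ to (3). If $z\notin W$, then $w(u)$ exists and $a\ge\rho_u$. Among these trails, those with $b\ge2\rho_u^2$ contribute at most $4k$, because repair 3 with $w(u)$ saves at least $b/2$.

Every remaining trail has $2^j\rho_u\le a<2^{j+1}\rho_u$ for some $j\ge0$, and then $b<2\rho_u^2\le2\cdot4^{-j}a^2$. Apply (2) with $t_u=2^j\rho_u$, choosing $t_u$ arbitrarily where $\rho_u$ is undefined. Summing over $j$ proves (3).

**The two bounds.** By (2), the first arcs with length in $[2^jH,2^{j+1}H)$ contribute $O_d(k/(2^jH))$ to the sum in the lemma. By (3), the later arcs of length at least $H$ contribute $O_d(k/H)$. This gives the first bound.

Repair 1 applied to a single trail shows that $a^2\le N$. Hence the first arcs of length at least 1 fall into $O(\log 2N)$ dyadic ranges, each of cost $O_d(k)$. The shorter first arcs cost at most $k$, and the later arcs cost $O_d(k)$. $\square$

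### 3.3. Locally Optimal Batches

The next proof pairs up the points of two solutions and partitions the space at random, as Friggstad et al. (2016) do for $k$-means. It also decomposes reassignments into paths, as is usual in capacitated facility location (Korupolu et al., 2000). To cope with all $N$ samples at once, we dissolve a random $\theta$ fraction of the pairs. This cuts the reassignment chains of every sample into pieces with few pairs on average.

**Lemma 3.** *There is a constant $\kappa_2=\kappa_2(d)$ such that the following holds with $\eta=\kappa_2\theta$. If $k\le|L|\le2k$ and $L$ has no admissible profitable move, then $g(L)\le\mathrm{OPT}+\eta\lambda k$.*

*Proof.* None of the constants hidden below depends on $\kappa_2$, which we choose last. Rescale distances so that $\lambda=\theta$. Then $h=\theta^2$ and $R=\theta^{-7}$, and our goal is $g(L)\le\mathrm{OPT}+O_d(\theta^2k)$. We may assume $g(L)\ge\mathrm{OPT}$. Single additions are admissible, so $L$ is $2\theta$-stable.

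**Comparison batch.** Let $O$ minimize $g(O)+|O|$ over all batches. Then $O$ is 1-stable and $g(O)+|O|\le\mathrm{OPT}+k$. By Lemma 1(a),

$$
g(O)\ge g(L\cup O)\ge g(L)-2\theta|O|\ge\mathrm{OPT}-2\theta|O|.
$$

It follows that $g(O)\le\mathrm{OPT}$ and $|O|\le k/(1-2\theta)\le(1+4\theta)k\le2k$.

Fix optimal matchings into both batches, and let $L(x)$ and $O(x)$ be the matches of request $x$. Put

$$
\ell(x)=\max\big(\|x-L(x)\|,\|x-O(x)\|\big),\qquad \Delta(x)=\|x-L(x)\|^2-\|x-O(x)\|^2 .
$$

Since $\overline\sum\Delta(x)=g(L)-g(O)$, it suffices to bound this sum by $O_d(\theta^2k)$. Applying Lemma 2 to $L$ and to $O$ gives

$$
\overline\sum\ell(x)=O_d(k),\qquad \overline\sum_{\ell(x)\ge\theta^{-3}}\ell(x)=O_d(\theta^3k).\tag{4}
$$

Let $\Gamma_i$ be the directed graph on $L\cup O$ with an arc $L(x)\to O(x)$ for each $x\in S_i$, loops included. All its in-degrees and out-degrees are at most 1.

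**Pairs.** By (4), the arcs of some $\Gamma_{i_0}$ have total length $O_d(k)$. Let $O_0$ be the set of $k$ points of $O$ used by sample $i_0$. Each $o\in O_0\setminus L$ is the end of a maximal path of $\Gamma_{i_0}$, and this path starts at some $l\in L\setminus O_0$. If $l\notin O$, call $(l,o)$ a *candidate*.

The candidates are disjoint, and their distances $\|l-o\|$ sum to $O_d(k)$. A point of $O\setminus L$ is in no candidate only if it, or the start of its path, lies in $O\setminus O_0$. There are at most $|O|-k\le4\theta k$ such points.

Delete the $O_d(\theta k)$ candidates with $\|l-o\|>1/\theta$. Then dissolve each remaining candidate independently with probability $\theta$. Call the survivors *pairs*, and call the two points of a pair *partners*. Let $X$ be the set of points of $O\setminus L$ that are in no pair. Then $\mathbb E|X|=O_d(\theta k)$.

**Regions.** We use a random-radius partition in the manner of Calinescu et al. (2004). Take an ordered maximal set $Z\subseteq P$ of points pairwise more than $R$ apart. Draw $r$ uniformly from $[R,2R]$, independently of the pairs. Assign each cell to the first $z\in Z$ within distance $r$ of its seed. A *region* is the union of the cells assigned to one $z$.

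Two seeds are separated only if $r$ falls between their distances to some $z$. Only $O_d(1)$ points of $Z$ lie within $2R$ of either seed. Hence two points $u,v$ lie in different regions with probability $O_d((\|u-v\|+h)/R)$.

**Chains.** To every $\Gamma_i$ add an arc $o\to l$, called a *link*, for each pair $(l,o)$. Since $o\notin L$ and $l\notin O$, all in-degrees and out-degrees remain at most 1. Call the resulting components *chains*. Each request belongs to the chain containing its arc. A chain is *local* if it lies in one region, and *global* otherwise.

A request $x$ is *exposed* if its chain is global and $L(x)$ or $O(x)$ has a partner. In each sample, the number of exposed requests is at most twice the number of links on global chains.

To bound this number, first insert links for all undeleted candidates. Call an arc *cut* if its ends lie in different regions. Each graph has at most $3k$ arcs, and their total length is $O_d(k)$ on average over $i$. So the expected number of cut arcs, averaged over $i$, is $O_d(k/R)$.

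Now fix the regions and dissolve candidates. A walk from a cut arc in either direction passes at most $1/\theta$ distinct links in expectation before meeting a dissolved one. Every global chain contains a cut arc. Thus each cut arc accounts for at most $1+2/\theta$ links on global chains in expectation.

By Markov's inequality, we can therefore fix an outcome in which

$$
|X|=O_d(\theta k),\qquad \overline\sum_{x\text{ exposed}}1=O_d\big(k/(R\theta)\big)=O_d(\theta^6k).
$$

Set $e(x)=\theta^{-2}+2\theta^{-1}\ell(x)$ for exposed requests, and $e(x)=0$ for the others. For an exposed request, $e(x)$ bounds the extra cost of using the partner of $L(x)$ or $O(x)$ in place of that point. Splitting the sum at $\ell(x)=\theta^{-3}$ and using (4),

$$
\overline\sum e(x)\le(\theta^{-2}+2\theta^{-4})\,O_d(\theta^6k)+2\theta^{-1}O_d(\theta^3k)=O_d(\theta^2k).\tag{5}
$$

**Global chains.** Assign the requests to $L\cup X$ as follows. A request on a local chain keeps $L(x)$. A request on a global chain takes $O(x)$, or the partner of $O(x)$ if it has one.

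Every request stays on its own chain, and the substituted partners lie outside $O$. The assignment is therefore injective in each sample. By Lemma 1(a),

$$
\overline\sum_{x\text{ global}}\Delta(x)-\overline\sum e(x)\le g(L)-g(L\cup X)\le2\theta|X|=O_d(\theta^2k).\tag{6}
$$

**Local chains.** Let $T$ be one of the at most $2k$ regions that meet $L$. Form $L_T$ from $L$ by adding $X\cap T$ and replacing $l$ with $o$ for each pair $(l,o)$ contained in $T$.

A request on a local chain in $T$ takes $O(x)$. This point belongs to $L_T$: it lies in $L\cap O$, or in $X\cap T$, or in a pair whose link is on the chain and hence inside $T$.

Every other request keeps $L(x)$, or takes its partner if $L(x)$ was removed. In the latter case its chain meets $T$ without being contained in $T$, so the request is exposed. The assignment is again injective, because requests stay on their own chains and these substituted partners lie outside $L$. Note also that every request assigned to a point of $T$ has $L(x)\in T$.

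We now turn $L_T$ into the result of a move. In each cell $C\subseteq T$, round $|L_T\cap C|$ up to the nearest $q_C\in Q$ and use the first $\min(q_C,|C|)$ points of $C$ instead. The resulting batch $L'_T$ agrees with $L$ outside $T$, so it is one move away from $L$. Its growth $\gamma_T=|L'_T|-|L|$ satisfies

$$
0\le\gamma_T\le|X\cap T|+\theta\,|(L\cup O)\cap T|.
$$

Hence $\sum_T\gamma_T=O_d(\theta k)$, and all these moves are admissible once $\kappa_2$ is large enough.

Map $L_T\cap C$ injectively into $L'_T\cap C$ for each $C\subseteq T$. This affects only requests with $L(x)\in T$, and it displaces their matches by at most $h$. Before the displacement, such a request was within $\ell(x)$ of its match, or within $\ell(x)+1/\theta$ if exposed. Its cost thus grows by at most $h^2+2h\ell(x)+e(x)$. As the move is not profitable,

$$
\overline\sum_{x\text{ local in }T}\Delta(x)-\overline\sum_{L(x)\in T}\big(2e(x)+h^2+2h\ell(x)\big)\le g(L)-g(L'_T)\le\theta\gamma_T+\theta^2 .
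$$

Summing over $T$ and using (4) and (5) gives $\overline\sum_{x\text{ local}}\Delta(x)=O_d(\theta^2k)$. Together with (5) and (6), this yields

$$
g(L)-\mathrm{OPT}\le g(L)-g(O)=O_d(\theta^2k)=O_d(\theta\lambda k).
$$

Take $\kappa_2$ large enough to cover this constant as well. $\square$

### 3.4. Removing the Error

*Proof of the guarantees in Theorem 3.* Each completed phase increases the size by less than $2\eta k$. The move that triggers an early return adds at most $\max(1,\eta k)$ points. By (1), at all times

$$
|\mu|<k+2J\eta k+\max(1,\eta k)\le k+\delta k+1 .
$$

So $|\mu|\le k+\lceil\delta k\rceil\le2k$, and the size conditions of Lemmas 2 and 3 hold.

Write $\lambda_j=g(A)/(\eta k2^j)$. At the start of phase $j$,

$$
g(\mu)\le\mathrm{OPT}+\eta\lambda_{j-1}k=\mathrm{OPT}+2\eta\lambda_jk.\tag{7}
$$

For $j=1$ this holds because $\eta\lambda_0k=g(A)$. For later $j$ it follows from Lemma 3.

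During phase $j$ the quantity $g(\mu)+\lambda_j|\mu|$ decreases. If the algorithm returns early, the size has grown by at least $2\eta k$ in this phase, so $g$ has fallen by at least $2\eta\lambda_jk$. By (7), $g(\mu)\le\mathrm{OPT}$.

Otherwise the final batch is $2\lambda_J$-stable. Lemma 2 after rescaling, followed by (1) and Lemma 1(b), gives

$$
g(\mu)\le2\lambda_J\kappa_1k\log(2N)=\frac{2\kappa_1\log(2N)}{\eta2^J}\,g(A)\le\frac{g(A)}2\le\mathrm{OPT}.\qquad\square
$$

## 4. Scalability

The running time is governed by the number of moves made and the number examined per step. Put $\Lambda=\log\log(4nN)$. The choice of parameters gives

$$
J=O_d(\log(2/\delta)+\Lambda),\qquad 2^J=O_d(J\log(2N)/\delta),\qquad 1/\theta=O_d(J/\delta).
$$

By (7), each phase starts with $g(\mu)+\lambda_j|\mu|\le2g(A)+2k\lambda_j$. Each move lowers this quantity by more than $\theta\lambda_j$. A phase therefore makes at most $2k(\eta2^J+1)/\theta$ moves, which is polynomial in $k$, $\log 2N$ and $1/\delta$.

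At most $K=(16\theta^{-9})^d$ seeds lie within distance $2R$ of a point, and a move has $O(\theta^{-1}\log2n)$ options for each cell. So each step examines at most $n\cdot2^E$ moves, where

$$
E=O_d\Big(\delta^{-9d}\big(\log(2/\delta)+\Lambda\big)^{9d+1}\Big)\le O_d(\delta^{-10d})+O_d\big(\Lambda^{10(9d+1)}\big).
$$

The inequality follows by distinguishing whether or not $\Lambda^{9d+1}\le\delta^{-d}$. The last term is at most $\log(nN)+O_d(1)$.

Evaluating a move takes $N$ minimum-cost matchings, and all distance tests compare rational squared distances. This completes the proof of Theorem 3. $\square$

Taking $\delta=1/\lceil(\log2n)^{1/(10d)}\rceil$ or $\delta=1/k$ gives the following.

**Corollary 1.** *For fixed $d$, a batch of cost at most $\mathrm{OPT}$ can be found*

*(a) in polynomial time, with at most $k+\lceil k/(\log2n)^{1/(10d)}\rceil$ examples;*

*(b) in time $2^{O_d(k^{10d})}$ times a fixed polynomial, with at most $k+1$ examples.*

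## 5. Conclusions

On pools of bounded intrinsic dimension, the optimal BCM cost can be attained in polynomial time with a vanishing fraction of extra examples. Under ETH, the worst-case fraction needed in each fixed Euclidean dimension of at least two is $(\log n)^{-\Theta(1)}$. In unrestricted dimension, the best polynomial-time ratio with $\beta k$ examples is $1+e^{-\beta\pm O(\log\beta)}$ unless P = NP.

These results leave the ratio 2 for batches of exactly $k$ examples unchanged. They are also theoretical: the neighborhoods searched by Algorithm 1 are very large, and we make no claim about its practical speed.

## A. Proof of Theorem 1

*Proof.* We reduce from 3-dimensional matching with classes $V_1,V_2,V_3$ of size $q$, where each element lies in at most three triples. We may assume that each lies in at least one. It is NP-hard to distinguish instances with a perfect matching from those whose matchings have size at most $q-m$, in each of two settings:

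- $m=1$, and the element–triple incidence graph is planar (Dyer & Frieze, 1986);
- $m=\lceil\varepsilon_1q\rceil$ for an absolute constant $\varepsilon_1\in(0,1)$ (Petrank, 1994).

Like Spieksma and Woeginger (1996) and Borgwardt and Patterson (2021), we place points along a drawing of the incidence graph.

**Construction.** A graph of maximum degree 3 can be drawn in polynomial time on a grid of polynomial size, with internally disjoint grid paths as edges. This is possible in $\mathbb R^2$ for planar graphs (Valiant, 1981), and in $\mathbb R^3$ always (Eades et al., 2000).

Give the grid spacing 10. From each edge, remove an open interval of length 1 at the middle of one grid segment. What remains consists of one tree $D_v$ for each vertex $v$. Two trees are at distance 1 if their vertices are adjacent, and at distance at least 4 otherwise.

Place points along all the trees at spacing $\xi$, including all corners and ends, and call this set $F$. Here $1/\xi$ is a polynomially bounded even integer, chosen so that $\xi$ times the total length of the drawing is at most $1/600$. Put one further point $p_v\notin F$ on each $D_v$.

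The pool consists of $F$ and all the points $p_v$. The samples are $S_i=F\cup\{p_v:v\in V_i\}$ for $i=1,2,3$, and they have size $k_0=|F|+q$. Below, *total cost* means $3g$.

**A perfect matching gives low cost.** Select $F$ and the points $p_t$ for the triples $t$ of the matching. Suppose $v\in V_i$ is covered by $t$. In sample $i$, shift every request on the route from $p_v$ to $p_t$ to the next point of the route. The routes of one sample are disjoint. Each has one step of length 1, and its other steps have length at most $\xi$. Match all remaining requests to themselves. The total cost is at most $3q+1/200$.

**Low cost gives a large matching.** Let $|\mu|=k_0$, and put $z_v=|\mu\cap D_v|-|F\cap D_v|$. A *jump* is a request matched into another tree. In sample $i$, the number of jumps out of $v$ minus the number into $v$ equals $\mathbf 1[v\in V_i]-z_v$. Call a jump of sample $i$ *regular* if it goes from an element of $V_i$ to an incident triple. Let $r$ be the number of irregular jumps.

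Let $\phi_i$ equal $1$ on $V_i$, $0$ on triples, and $-1/2$ on the other elements. Since $\phi_1+\phi_2+\phi_3=0$,

$$
\sum_i\ \sum_{\text{jumps }u\to v\text{ of sample }i}\big(\phi_i(u)-\phi_i(v)\big)=\sum_i\sum_v\phi_i(v)\big(\mathbf 1[v\in V_i]-z_v\big)=3q .
$$

A regular jump contributes 1 to this sum and costs at least 1. An irregular jump between adjacent vertices contributes at most $1/2$ and costs at least 1. Any other jump contributes at most $3/2$ and costs at least 16. Hence the total cost is at least $3q+r/2$.

Call a vertex *clean* if no irregular jump starts or ends there. At a clean element $v\in V_i$ the other two samples have no jumps. So $z_v=0$, and exactly one jump leaves $v$. A clean triple $t$ receives exactly $z_t$ jumps from each of its three elements.

A ball of radius 2 in the incidence graph has at most 10 vertices. Thus at least $q-20r$ elements of $V_1$ have only clean vertices within distance 2. The jump from such an element enters a triple that receives the only jump of each of its three elements. These triples are pairwise disjoint.

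If every matching has size at most $q-m$, then $r\ge m/20$, and the total cost is at least $3q+m/40$.

**Extra examples.** Take $M$ copies of the instance at mutual distance at least $2qM$, so that $k=Mk_0$. With a perfect matching, the optimal total cost is at most $M(3q+m/200)$.

In the other case, consider a batch with at most $M/(1000q)$ extra examples. A match between two copies already costs at least $4qM$. If there is no such match, each copy holds at least $k_0$ selected points, and all but at most $M/(1000q)$ copies hold exactly $k_0$. Either way, the total cost is at least

$$
M\Big(1-\frac1{1000q}\Big)\Big(3q+\frac m{40}\Big)\ge M\Big(3q+\frac m{50}\Big).
$$

The ratio between the two cases exceeds 1 in the plane, and it exceeds a constant $1+\varepsilon_0$ in $\mathbb R^3$.

For (a), a polynomially large $M$ ensures $k^{1-\gamma}\le M/(1000q)$.

For (b), let $s$ be the size of the 3-dimensional matching instance. Since 3-SAT reduces to it in polynomial time, ETH excludes running time $2^{O(s^a)}$ for some $a>0$. Take $M=2^{\lceil s^a\rceil}$, and choose the constant $c$ so that $s^{ac}\ge1000qk_0$. Then $k/(\log n)^c\le M/(1000q)$, and a polynomial-time algorithm for BCM would decide the instance in time $2^{O(s^a)}$. $\square$

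## B. Proof of Theorem 2

*Proof.* We adapt Feige's (1998) reduction for maximum coverage. A label cover instance is a biregular bipartite graph $(V,W,E)$ in which each edge carries a map $\pi_{vw}$ from the labels of $v$ to the labels of $w$. An edge is satisfied if its map sends the label of $v$ to the label of $w$. For each fixed $s\in(0,1/2]$, with alphabets of size at most $a=s^{-O(1)}$, it is NP-hard to distinguish satisfiable instances from those in which at most an $s$ fraction of the edges can be satisfied (Arora et al., 1998; Raz, 1998; Feige, 1998). Set $D=\lceil\beta\rceil+2$ and $s=1/(2(\beta+1)^3D^4)$.

**Construction.** A *slot* is a pair $(v,j)\in V\times\mathbb Z_D$, and $k=D|V|$. For each slot and each label $\alpha$ of $v$, the pool contains a standard basis vector $e_{v,j,\alpha}$.

A *test* consists of a vertex $w\in W$, an edge $(v_j,w)$ for each $j\in\mathbb Z_D$, and a function $f$ from the labels of $w$ to $\mathbb Z_D$. It occupies the $D$ slots $(v_j,j)$. Every slot is occupied by the same number $r$ of tests. Greedy coloring splits the $rk/D$ tests into $Dr$ classes, possibly empty, so that no two tests in a class share a slot.

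Each class yields a sample of $k$ requests, and each request is described by a set $F$ of coordinates.

- For each test in the class and each $t\in\mathbb Z_D$, there is a request with $F=\{(v_j,j,\alpha): f(\pi_{v_jw}(\alpha))+t=j\}$.
- For each unoccupied slot, there is a request whose set $F$ contains all coordinates of that slot.

A $1/D$ fraction of all requests come from tests. Repeat every sample the same constant number of times, so that $N$ is as large as required below.

Let $B=2Da+1$. Represent each request by the indicator vector of $F$, together with $B-|F|$ ones in coordinates private to that request, and add this vector to the pool. Its squared distance to $e_{v,j,\alpha}$ is $B-1$ if $(v,j,\alpha)\in F$, and $B+1$ otherwise. Its squared distance to any other request is at least $2(B-Da)=B+1$.

**Satisfiable instances.** In each slot $(v,j)$, select the vector for the label of $v$. Match request $t$ of a test to its slot with index $j=f(\text{label of }w)+t$, and match each remaining request to its own slot. This shows that $\mathrm{OPT}\le k(B-1)$.

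**Instances of value at most $s$.** Let $|\mu|\le\beta k$, and let $Y(v,j)=\{\alpha:e_{v,j,\alpha}\in\mu\}$. In a random test each $v_j$ is uniform on $V$, so $\sum_j|Y(v_j,j)|$ has mean at most $\beta D$. Call the test *small* if this sum is at most $(\beta+1)D$. By Markov's inequality, this has probability at least $1/(\beta+1)$.

Say that indices $j\ne j'$ *collide* if the projections of $Y(v_j,j)$ and $Y(v_{j'},j')$ to $w$ intersect. Fix $j\neq j'$ and consider the following random labeling, in which empty lists yield arbitrary labels. Each $v$ takes a random member of $Y(v,j)$. Each $w$ picks a random edge $(v',w)$ and takes the projection of a random member of $Y(v',j')$. This labeling satisfies at most an $s$ fraction of the edges, so

$$
\Pr[\text{small, and }j,j'\text{ collide}]\le s(\beta+1)^2D^2 .
$$

By a union bound, a random test is small and has no collision with probability at least $1/(2(\beta+1))$. This event does not depend on $f$.

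For such a test and a fixed $t$, the set $F$ misses all selected basis vectors exactly when $f$ avoids one prescribed value on each projected label. This has probability at least $(1-1/D)^{(\beta+1)D}\ge e^{-\beta-2}$. Thus at least a fraction $p=e^{-\beta-2}/(2(\beta+1))$ of the test requests have no selected basis vector in their set $F$.

At most $\beta k$ requests in all are matched to themselves. Taking $N\ge\beta(B+1)D/p$, we obtain

$$
g(\mu)\ge k(B-1)+\frac{2kp}D-\frac{\beta k(B+1)}N\ge k(B-1)\Big(1+\frac p{2D^2a}\Big).
$$

Since $D$ and $a$ are $\beta^{O(1)}$, the theorem follows. $\square$
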